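# One Bit of Memory Makes Learning Converge in Generic Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must a player remember about the opponent's previous action for learning in a zero-sum game to converge? We let player X react only to a noisy signal of that action, while player Y has no memory. Both follow the replicator dynamics. We prove that if Y responds to current payoffs, a single bit suffices, however weak it is. In every game outside an algebraic hypersurface, and from every interior initial state, play converges to the Nash equilibrium, provided that the bit carries some information about Y's equilibrium actions. The numbers of actions are arbitrary, and the equilibrium may lie on the boundary. The same holds almost surely for Hedge with sampled actions. The main step shows that, generically, no oscillation is invisible to the signal. For an opponent who also anticipates X's reaction, we exclude interior cycles and chaos and prove convergence near the memoryless equilibrium. Finally, we compute what memory earns: for a fully mixed equilibrium, one bit earns as much as the whole action, exactly against a myopic opponent and to leading order otherwise.

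## 1 Introduction

Learning in a zero-sum game need not lead to equilibrium. When the equilibrium is fully mixed, the replicator dynamics conserve the Kullback–Leibler (KL) divergence from it and are recurrent [3]. They show chaos already in variants of rock-paper-scissors [4], and their discrete version, Hedge, moves away from the equilibrium [5]. The usual remedies change the learning rule, for example by optimism [6] or mutation [7].

Fujimoto, Ariu, and Abe found that one can instead give memory to one player [1, 2]. In [1], X reacts to Y's previous action. They introduced a conditional-sum divergence $D$, which decreases when a certain matrix is positive definite for zero-sum vectors, and a family of increasing functions $H$. With these they proved global convergence in matching pennies. The explanation is that X learns to make Y's loss strictly convex.

This explanation needs as many memory states as Y has actions. With fewer states, Y can change its strategy without changing anything that X remembers, and its loss stays linear in those directions. It is therefore natural to ask how much of the previous action X really has to remember.

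We show that one bit is enough. Our main tool is that, in a generic game, the signal distribution stays at its equilibrium value only if both players are at equilibrium (Thm. 2). Against a myopic Y, this gives global convergence in generic games of every size (Thm. 3), also in discrete time with sampled actions (Thm. 5). Against a far-sighted Y, as in [1], it rules out all interior recurrence other than equilibrium, and we prove convergence near the memoryless equilibrium (Thm. 4). We do not claim global convergence in that case.

Two earlier mechanisms are related. Wang and Chizat [8] showed that a fixed semidefinite curvature, even of rank one, generically gives *local* convergence in min-max games. Here the curvature is learned and may be indefinite, and the conclusion is global, so linearization does not suffice. A conserved energy together with a monotone friction variable also appears in zero-temperature Nosé–Hoover dynamics; see Karoni, Leimkuhler, and Stoltz [9]. In our setting, X's memory plays the role of that variable.

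## 2 Preliminary

### 2.1 Settings

X has $m$ actions and Y has $n$ actions. When they choose $i$ and $j$, Y pays $u_{ij}$ to X. We write $U=(u_{ij})$.

After Y plays $j$, X stores a signal $s\in\{1,\dots,k\}$ with probability $c_{sj}$. The columns of $C=(c_{sj})$ are probability vectors. The signal is **informative** on a set $J$ of actions if two columns indexed by $J$ differ. When no set is named, $J$ is the set of all actions. One bit means $k=2$, and the reactive strategies of [1] correspond to $C=I$.

X's strategy is a matrix $X=(x_1,\dots,x_k)$, whose column $x_s=(x_{i|s})_i$ is the mixed action used after signal $s$. Y's strategy is a mixed action $y$. The states $(X,y)$ form a closed product of simplices $\mathcal S$.

### 2.2 Stationary State and Expected Payoff

For fixed strategies, the signal distribution, X's action distribution, and X's payoff are
$$\pi=Cy,\qquad x^{\rm st}=X\pi,\qquad u^{\rm st}=x^{\rm st}\cdot Uy .$$

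### 2.3 Nash Equilibrium

A statement holds for **generic** games if it holds outside the zero set of a nonzero polynomial in the entries of $U$. Every semialgebraic null set lies in such a zero set [12].

Let $T_I$ be the space of vectors supported on $I$ whose entries sum to zero, and write $T$ when $I$ contains all actions. A game is **regular** if it has an equilibrium $(x^*,y^*)$, with supports $I^*$ and $J^*$, such that:

- every unused action is strictly worse against the equilibrium;
- $|I^*|=|J^*|$, and the form $\delta\cdot U\beta$ is nondegenerate on $T_{I^*}\times T_{J^*}$.

The equilibrium is then unique. Generic games are regular [11], and we consider only regular games. We call the game **fully mixed** if its equilibrium is. Subtracting a constant from $U$, we take the value to be $0$. We write
$$\eta=y-y^*,\qquad \pi^*=Cy^*,\qquad \Gamma=x^*\cdot Uy-x^{\rm st}\cdot Uy^* .$$
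By regularity, there is $c>0$ with
$$\Gamma\ \ge\ c\Big(\sum_{i\notin I^*}x^{\rm st}_i+\sum_{j\notin J^*}y_j\Big).\tag{1}$$
In a fully mixed game, $Uy^*=0$, $U^\top x^*=0$, and $\Gamma=0$.

As in [1, 2], we say that **play converges** if $(x^{\rm st},y)\to(x^*,y^*)$. Equivalently, the state approaches
$$\mathcal N=\{(X,y^*):X\pi^*=x^*\}.$$
The individual columns $x_s$ need not approach $x^*$.

### 2.4 Learning Algorithm: Replicator Dynamics

The dynamics are
$$\dot x_{i|s}=x_{i|s}\,\pi_s\big((Uy)_i-x_s\cdot Uy\big),\tag{2}$$
$$\dot y_j=-y_j\,(g_j-y\cdot g),\qquad g=U^\top x^{\rm st}+\gamma\,C^\top X^\top Uy.\tag{3}$$
The first term of $g_j$ is the immediate loss from action $j$. The second is the loss in the next round, after X has reacted, weighted by a discount factor $\gamma\in[0,1]$.

For $\gamma=0$, Y is **myopic**: it runs the ordinary replicator dynamics against the actions that it faces. For $\gamma=1$, it follows the full gradient of $u^{\rm st}$. The equations of [1] are the case $C=I$, $\gamma=1$.

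The vector field is polynomial, so orbits are analytic in time. Supports do not change along an orbit.

## 3 Theory on Learning Dynamics

### 3.1 Divergence and Lyapunov Function

We first adapt the two quantities of [1] to signals. The divergence is
$$D=\sum_s D_{\rm KL}(x^*\|x_s)+D_{\rm KL}(y^*\|y).$$
By nondegeneracy, there is a unique $\theta_s\in T_{I^*}$ with $\theta_s\cdot U\beta=(C\beta)_s$ for all $\beta\in T_{J^*}$. Define
$$H=\sum_s\delta_s\cdot\log x_s,\qquad \delta_s=\theta_s-\sum_{s'}\pi^*_{s'}\theta_{s'} .$$

**Theorem 1 (Dynamics of $D$ and $H$).** *In the interior of $\mathcal S$,*
$$\dot D=-\Gamma-\gamma\,(C\eta)\cdot X^\top Uy,\qquad \dot H=|C\eta|^2+O(\Gamma),$$
*where the implied constant depends only on $U$ and $C$.*

*Proof Sketch.* In $\dot D$, the two players' current payoffs cancel. The vectors $\delta_s$ are chosen so that each $(C\eta)_s$ is multiplied by itself in $\dot H$. See Appendix A.1. ∎

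In a fully mixed game, $\dot D=-\gamma\,\eta^\top C^\top X^\top U\eta$. If $k<n$, this quadratic form vanishes on the nonzero subspace $\ker C\subset T$. The positive definiteness condition of [1] therefore fails for every strategy of X. Likewise, $H$ detects only $C\eta$.

### 3.2 Absence of Hidden Oscillations

**Definition 1 (Hidden orbit).** An orbit in $\mathcal S$, possibly on the boundary, is *hidden* if $Cy(t)=\pi^*$ for all $t$.

For one bit, this is a single linear constraint on the state. The next theorem shows that no oscillation can keep satisfying it.

**Theorem 2 (No hidden oscillation).** *Fix an informative $C$ and $\gamma\in[0,1]$. In a generic fully mixed game, every hidden orbit is a rest point in $\mathcal N$.*

*Proof Sketch.* Along hidden orbits, the divergence from each point of $\mathcal N$ is conserved, and so is the infimum $E$ of these divergences. A dimension count for boundary rest points shows that $E$ is finite on all hidden orbits. Take a hidden orbit that maximizes $E$. Being hidden is an algebraic condition, so maximality forces one of the divergences to have zero differential on the orbit's whole Zariski closure. A relation among logarithms of rational functions splits into separate relations when its coefficients are rationally independent. For almost every $x^*$, these separate relations force $y=y^*$. See Appendix A.2. ∎

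**Remark:** Although the proof uses irrationality, the exceptional games form a semialgebraic set. The theorem thus also covers all rational payoff matrices outside a hypersurface.

## 4 Application: Global Convergence

### 4.1 Myopic Opponent

**Theorem 3 (Global convergence by one bit).** *Fix $m$, $n$, and $C$, and let $\gamma=0$. In a generic game, if the equilibrium is pure or the signal is informative on $J^*$, then play converges from every interior initial state.*

*Proof Sketch.* $D$ cannot increase, which keeps $H$ bounded. Hence $\Gamma$ and $|C\eta|^2$ are integrable in time. Every limit point then lies on a hidden orbit of the subgame $I^*\times J^*$, and Thm. 2 applies. See Appendix A.3. ∎

For example, let the bit be set with probability $\frac12+\varepsilon j$ after action $j$, where $0<\varepsilon<1/(2n)$. This signal does not depend on the payoffs, and it gives global convergence in every generic $m\times n$ game.

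**Some information is necessary:** In a fully mixed game with an uninformative signal, every orbit is hidden. The divergence from each point of $\mathcal N$ is then conserved (Eq. (5) below), so no orbit outside $\mathcal N$ approaches it.

**Convergence needs no decrease of $D$:** In a fully mixed game with $\gamma=0$, the divergence $D$ is exactly conserved, as it is without memory. Y's part tends to zero, and X's part absorbs it. In the limit, all of $D$ is held in the differences between X's reactions, whose average is $x^*$.

### 4.2 Far-Sighted Opponent

Call the state with $y=y^*$ and $x_s=x^*$ for all $s$ the *memoryless equilibrium*. In a fully mixed game, all eigenvalues of the linearization there have zero real part, so they do not decide stability.

**Theorem 4 (Convergence for every discount factor).** *Fix an informative $C$ and $\gamma\in[0,1]$. In a generic fully mixed game:*

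1. *On every interior orbit, play converges or $\min_{i,s}x_{i|s}\to0$. In particular, every recurrent interior state lies in $\mathcal N$.*
2. *The memoryless equilibrium is Lyapunov stable, and every orbit starting near it converges to a point of $\mathcal N$.*

*Proof Sketch.* Part 1 follows from Thm. 2 and the monotonicity of $H$. For part 2, we correct $D$ so that it is conserved up to fourth-order terms. We also correct $H$ so that its growth controls the whole oscillation. The second quantity bounds the accumulated error in the first. See Appendix A.4. ∎

The global result also persists approximately for small $\gamma$ (see Appendix A.5 for the proofs of both corollaries).

**Corollary 1 (Slightly far-sighted opponent).** *Fix an informative $C$ and a generic fully mixed game. For each $\varepsilon>0$ there is $M_\varepsilon$ such that, for every $\gamma\in[0,1]$ and every interior orbit, the times at which $|x^{\rm st}-x^*|+|\eta|\ge\varepsilon$ have upper density at most $M_\varepsilon\gamma$.*

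We can also compute X's total gain over the value of the game.

**Corollary 2 (Value of memory).** *In the setting of Thm. 4, if $x_s(0)=x^*$ for all $s$ and $\eta(0)$ is small, then*
$$\int_0^\infty u^{\rm st}\,dt=\frac{D_{\rm KL}(y^*\|y(0))}{1+\gamma}+O(|\eta(0)|^3).$$
*For $\gamma=0$, the identity holds without the error term, from every interior initial state.*

The leading term does not depend on the signal. Full foresight halves Y's loss.

### 4.3 Example: Rock-Paper-Scissors

With three actions, genericity can be dropped.

**Proposition 1 (Global convergence with three actions).** *Let $\gamma=0$, and let X remember only whether Y played its first action. In every regular fully mixed $3\times3$ game, play converges from every interior initial state.*

*Proof Sketch.* On a hidden orbit, $y$ oscillates on a line. Keeping $y_1$ fixed imposes an equation that cannot hold on both halves of an oscillation. See Appendix A.6. ∎

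This covers rock-paper-scissors and its chaotic zero-sum variants in [4]. It is enough for X to remember whether the last move was rock.

### 4.4 Example: An Exceptional Game

With four actions, some exception is necessary. Let $U$ be the $4\times4$ identity matrix, and let the bit tell whether $j\in\{1,2\}$. Consider the states with $x_1=x_2$ in which every mixed action is unchanged by the permutation $(13)(24)$. They form an invariant set on which $C\eta=0$, so $D$ is constant for every $\gamma$. Convergence within this set would give $D\to0$. Hence no such state other than the equilibrium converges.

## 5 Conclusion

Convergence under memory asymmetry does not require X to make Y's loss strictly convex. Against a myopic learner, any informative bit suffices in generic zero-sum games. The reason is that X keeps adapting as long as the signal fluctuates, and no oscillation can leave the signal constant.

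We have not obtained convergence rates. For $\gamma>0$, our results leave open what happens on orbits along which X approaches the boundary, so they do not decide the conjecture of [1] on general zero-sum games.

## References

[1] Y. Fujimoto, K. Ariu, K. Abe. Global behavior of learning dynamics in zero-sum games with memory asymmetry. AAMAS, 2025. arXiv:2405.14546.

[2] Y. Fujimoto, K. Ariu, K. Abe. Memory asymmetry creates heteroclinic orbits to Nash equilibrium in learning in zero-sum games. AAAI, 2024. arXiv:2305.13619.

[3] P. Mertikopoulos, C. Papadimitriou, G. Piliouras. Cycles in adversarial regularized learning. SODA, 2018.

[4] Y. Sato, E. Akiyama, J. D. Farmer. Chaos in learning a simple two-person game. PNAS 99, 2002.

[5] J. P. Bailey, G. Piliouras. Multiplicative weights update in zero-sum games. EC, 2018.

[6] C. Daskalakis, I. Panageas. Last-iterate convergence: Zero-sum games and constrained min-max optimization. ITCS, 2019.

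[7] K. Abe, K. Ariu, M. Sakamoto, K. Toyoshima, A. Iwasaki. Last-iterate convergence with full and noisy feedback in two-player zero-sum games. arXiv:2208.09855.

[8] G. Wang, L. Chizat. Local convergence of gradient methods for min-max games: Partial curvature generically suffices. arXiv:2305.17275.

[9] A. Karoni, B. Leimkuhler, G. Stoltz. Friction-adaptive descent: A family of dynamics-based optimization methods. arXiv:2306.06738.

[10] J. Ax. On Schanuel's conjectures. Annals of Mathematics 93, 1971.

[11] H. F. Bohnenblust, S. Karlin, L. S. Shapley. Solutions of discrete, two-person games. Contributions to the Theory of Games I, 1950.

[12] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[13] J. Hofbauer, K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[14] M. Benaïm. Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII, 1999.

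# Appendix

## A Proofs

### A.1 Proof of Thm. 1

For any fixed probability vector $a$, Eqs. (2) and (3) give
$$\frac{d}{dt}D_{\rm KL}(a\|x_s)=\pi_s(x_s-a)\cdot Uy,\qquad
\frac{d}{dt}D_{\rm KL}(y^*\|y)=-u^{\rm st}+x^{\rm st}\cdot Uy^*-\gamma(C\eta)\cdot X^\top Uy.\tag{4}$$
Taking $a=x^*$ and summing gives $\dot D$.

Since each $\delta_s$ sums to zero,
$$\dot H=\sum_s\pi_s\,\delta_s\cdot Uy=\sum_s(C\eta)_s\,\theta_s\cdot Uy .$$
We have $\theta_s\cdot Uy^*=0$. Thus the affine functions $\theta_s\cdot Uy$ and $(C\eta)_s$ agree when $y$ is supported on $J^*$. Their difference is $O(\sum_{j\notin J^*}y_j)$, which is $O(\Gamma)$ by Eq. (1). ∎

### A.2 Proof of Thm. 2

We use a classical fact about logarithmic forms, which also underlies Ax's theorem [10].

**Lemma 1.** *Let $f_1,\dots,f_r$ be nonzero rational functions on an irreducible complex variety. Suppose that $\sum_l\alpha_l\,df_l/f_l=0$ with real $\alpha_l$. Then $\sum_l\lambda(\alpha_l)\,df_l/f_l=0$ for every $\mathbb Q$-linear map $\lambda:\mathbb R\to\mathbb R$.*

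*Proof.* Write $\alpha_l=\sum_h n_{lh}e_h$ with integers $n_{lh}$ and rationally independent reals $e_h$. Put $F_h=\prod_l f_l^{n_{lh}}$, so that $\sum_h e_h\,dF_h/F_h=0$. On a normal projective model, the residue along a prime divisor $P$ gives $\sum_h e_h\operatorname{ord}_P F_h=0$. Hence every $F_h$ has neither zeros nor poles and is constant. Therefore $\sum_h\lambda(e_h)\,dF_h/F_h=0$, which is the claim. ∎

A zero row of $C$ gives a column $x_s$ that never moves and affects nothing. We delete such rows, so that all $\pi^*_s>0$. Let $\mathcal Z$ be the union of the hidden orbits. It is compact and invariant, and it contains $\mathcal N$, which consists of rest points.

If $y=y^*$ and $\dot y=0$, then $g=U^\top(x^{\rm st}-x^*)$ is a constant vector, so $x^{\rm st}=x^*$ by nondegeneracy. We use this observation several times.

**Step 1: Reduction to almost every game.** By analyticity, a state lies in $\mathcal Z$ exactly when $Cy=\pi^*$ and all time derivatives of $Cy$ vanish there. These derivatives are polynomials in $(U,X,y)$, and finitely many suffice by Hilbert's basis theorem. By the Tarski–Seidenberg theorem, the regular fully mixed games with $\mathcal Z\ne\mathcal N$ form a semialgebraic set. It is enough to show that this set is null.

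Regular fully mixed games are smoothly parametrized by their value, their equilibrium, and a nondegenerate bilinear form on $T\times T$. Indeed, restriction identifies
$$\mathcal U=\{U:Uy^*=0,\ U^\top x^*=0\}$$
with the space of all bilinear forms on $T\times T$. We impose two conditions:

- **(a)** No column of $C$ equals $\pi^*$.
- **(b)** The numbers $x_1^*,\dots,x_n^*$ are linearly independent over the field $\mathbb K=\mathbb Q(y^*,\pi^*)$.

Since $y\mapsto Cy$ is not constant, (a) holds for almost every $y^*$. Since $\mathbb K$ is countable, (b) then holds for almost every $x^*$. By Fubini's theorem, it suffices to fix such $(x^*,y^*)$ and prove $\mathcal Z=\mathcal N$ for almost every $U\in\mathcal U$.

**Step 2: For almost every $U\in\mathcal U$, every rest point with $Cy=\pi^*$ lies in $\mathcal N$.** Let $(X,y)$ be such a rest point of a nondegenerate $U$. By the observation above, we only need to exclude $\eta\ne0$.

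Let $I_s$ and $J$ be the supports of $x_s$ and $y$. Choose a matrix $X^0$ whose $s$-th column is a pure action in $I_s$. Put
$$S=\sum_sT_{I_s},\qquad p=X\pi^*-x^*\ \in\ \mathcal P:=X^0\pi^*-x^*+S .$$
The rest conditions give
$$\delta\cdot U\eta=0\quad(\delta\in S),\qquad p\cdot U\beta+\gamma\,(X^0C\beta)\cdot U\eta=0\quad(\beta\in T_J).\tag{R}$$
Here the first family was used to replace $X$ by $X^0$ in the second.

Since $\eta\neq0$, nondegeneracy gives $S\ne T$. Thus $X^0\pi^*$ and $S$ span a proper subspace of $\mathbb R^n$ defined over $\mathbb K$. By (b), this subspace does not contain $x^*$. It follows that $\mathcal P\cap S=\emptyset$.

Now fix any $p\in\mathcal P$ and any $y\ne y^*$ supported in $J$ with $Cy=\pi^*$. We claim that (R) imposes $\dim S+|J|-1$ independent linear conditions on $U\in\mathcal U$. A dependence would be a pair $(\delta,\beta)\in S\times T_J$ with
$$(\delta+\gamma X^0C\beta)\,\eta^\top+p\,\beta^\top=0,$$
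because all the vectors in this expression belong to $T$. Since $p\ne0$, we get $\beta=\mu\eta$ for some scalar $\mu$. Then $C\beta=0$, and so $\delta+\mu p=0$. Since $p\notin S$, both $\mu$ and $\delta$ vanish. This proves the claim.

By (a), the equation $Cy=\pi^*$ fails at every vertex. The pairs $(p,y)$ therefore form a set of dimension at most $\dim S+|J|-2$, which is empty if $|J|=1$. Hence the semialgebraic set of triples $(p,y,U)$ satisfying (R) has dimension less than $\dim\mathcal U$, and its projection to $\mathcal U$ is null. There are finitely many choices of supports, so Step 2 follows. Fix a nondegenerate $U$ outside these null sets.

**Step 3: A finite conserved quantity.** Let $\mathcal A$ be the set of strategies $A=(a_s)_s$ of X with $A\pi^*=x^*$. Define
$$D_A=\sum_sD_{\rm KL}(a_s\|x_s)+D_{\rm KL}(y^*\|y),\qquad E=\inf_{A\in\mathcal A}D_A .$$
Each $D_A$ is continuous from $\mathcal S$ to $[0,\infty]$, so $E$ is upper semicontinuous. By Pinsker's inequality, $E$ vanishes exactly on $\mathcal N$. Along a hidden orbit, either $D_A$ is always infinite, or Eq. (4) gives
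$$\dot D_A=(X\pi^*-x^*)\cdot Uy-u^{\rm st}=0.\tag{5}$$

We show that $E(q)<\infty$ for every $q\in\mathcal Z$, using time averages as in [13]. By Birkhoff's recurrence theorem, the orbit closure of $q$ contains a point $q'$ with $q'(t_l)\to q'$ for some $t_l\to\infty$. Its supports are contained in those of $q$. Pass to a subsequence along which the averages over $[0,t_l]$ of $X$, $y$, $g$, and $x_s\cdot Uy$ on the orbit of $q'$ converge. Call the limits $\bar X$, $\bar y$, $\bar g$, and $v_s$.

The logarithm of each positive coordinate has average growth rate zero along $t_l$. By Eq. (2), $(U\bar y)_i=v_s$ for every $i$ in the support of $x_s$ at $q'$. In particular, $v_s=\bar x_s\cdot U\bar y$. Since $C\bar y=\pi^*$,
$$\bar g=U^\top\bar X\pi^*+\gamma C^\top v=g(\bar X,\bar y).$$
By Eq. (3), $\bar g$ is constant on the support of $y$ at $q'$. Thus $(\bar X,\bar y)$ is a rest point, and Step 2 puts it in $\mathcal N$. Its supports are contained in those of $q$, so $D_{\bar X}(q)<\infty$.

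**Step 4: The maximum of $E$ is zero.** By Step 3, $E$ attains a finite maximum on $\mathcal Z$, say at $q$. Let $\mathcal F$ be the set of states with the same supports as $q$.

The strategies $A\in\mathcal A$ for which $D_A$ is finite on $\mathcal F$ form a nonempty compact convex set. On that set, $D_A$ is strictly convex in $A$. Both $D_A$ and its differential along $\mathcal F$ are jointly continuous in $A$ and the state. By Danskin's theorem, $E$ is differentiable on $\mathcal F$, with $dE=dD_A$ at the unique minimizer $A$. By Eq. (5), this minimizer is the same at all points $q(t)$. Fix it, and put
$$\omega=-dD_A=\sum_{i,s}a_{i|s}\frac{dx_{i|s}}{x_{i|s}}+\sum_jy_j^*\frac{dy_j}{y_j},$$
where the sums run over the coordinates that are positive on $\mathcal F$.

Let $V$ be the complex Zariski closure of the orbit of $q$. It is defined over $\mathbb R$. Because the orbit is analytic, $V$ is irreducible, and the image of any open time interval is Zariski dense in $V$. Choose an interval on which $q(t)$ is a nonsingular point of $V$. Near such a point, the real points of $V$ form a manifold whose tangent space spans the complex tangent space.

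This manifold lies locally in $\mathcal F\cap\mathcal Z$. Indeed, the linear equations of $\mathcal F$ and the polynomial equations of $\mathcal Z$ hold on the orbit, and hence on $V$. Since $q(t)$ maximizes $E$ on $\mathcal Z$, the form $\omega$ vanishes on the tangent space of $V$ at $q(t)$. By Zariski density, $\omega=0$ on $V$.

Take any $\delta\in T$. By (b), there is a $\mathbb K$-linear map $\lambda:\mathbb R\to\mathbb R$ with $\lambda(x_i^*)=\delta_i$ for all $i$. Then $\lambda(1)=\sum_i\delta_i=0$, and consequently
$$\lambda(y_j^*)=0,\qquad \sum_i\lambda(a_{i|s})=0,\qquad \sum_s\pi_s^*\lambda(a_{i|s})=\delta_i .$$
Apply Lemma 1 to $\omega$, and evaluate the resulting form on the velocity of the orbit. On the chosen interval,
$$0=\sum_{i,s}\lambda(a_{i|s})\,\pi_s^*\big((Uy)_i-x_s\cdot Uy\big)=\delta\cdot U\eta .$$
Since $\delta$ was arbitrary, $y=y^*$ on this interval, and so $q(t)\in\mathcal N$. The maximum of $E$ on $\mathcal Z$ is therefore zero, and $\mathcal Z=\mathcal N$. ∎

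### A.3 Proof of Thm. 3

Exclude the non-regular games. For every square submatrix $I\times J$ such that $C$ is informative on $J$, also exclude the exceptional set of Thm. 2 for that submatrix and those columns of $C$. The excluded games lie in a finite union of hypersurfaces.

By Thm. 1, $\dot D=-\Gamma$. Thus $D$ is bounded and $\int_0^\infty\Gamma\,dt<\infty$. The bound on $D$ keeps $x_{i|s}$ away from zero for all $i\in I^*$, so $H$ is bounded. Integrating $\dot H$ gives
$$\int_0^\infty\big(\Gamma+|C\eta|^2\big)\,dt<\infty .$$

Let $q$ be a limit point of the orbit. By continuous dependence on initial conditions, the integral of $\Gamma+|C\eta|^2$ over $[0,1]$ vanishes along the orbit of $q$. By analyticity, $\Gamma=0$ and $C\eta=0$ on that whole orbit.

By Eq. (1), $y$ is supported in $J^*$ there, and $x_s$ is supported in $I^*$ whenever $\pi_s^*>0$. This proves $q\in\mathcal N$ if the equilibrium is pure. Otherwise, note that signals with $\pi^*_s=0$ never follow actions in $J^*$. The remaining coordinates thus form a hidden orbit of the fully mixed subgame $I^*\times J^*$, and Thm. 2 gives $q\in\mathcal N$. ∎

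### A.4 Proof of Thm. 4

**Part 1.** Here $\dot H=|C\eta|^2$. If $H\to\infty$, then $\min_{i,s}x_{i|s}\to0$. Otherwise $|C\eta|^2$ is integrable. As in A.3, every limit point then lies on a hidden orbit, and hence in $\mathcal N$.

**Part 2: Coordinates.** Write $x_{i|s}\propto x_i^*\exp((z_s)_i)$ with $z_s\in T$. The gradient of $D_{\rm KL}(x^*\|x_s)$ with respect to $z_s$ is $x_s-x^*$. Moreover, $\dot z_s=\pi_sPU\eta$, where $P$ is the orthogonal projection onto $T$.

Decompose $z_s=\pi_s^*r+b_s$ with $\sum_s\pi_s^*b_s=0$, and put $\kappa=|\pi^*|^2$. Then
$$\dot b_s=\Big((C\eta)_s-\frac{\pi_s^*}{\kappa}\,\pi^*\cdot C\eta\Big)PU\eta.\tag{6}$$

Let $F=\operatorname{diag}x^*-x^*x^{*\top}$ and $G=\operatorname{diag}y^*-y^*y^{*\top}$. Both are positive definite on $T$. The vector $p=X\pi^*-x^*$ equals $\kappa Fr$ to first order. Thus $\xi=(\zeta,b)$, with $\zeta=(p,\eta)$, is a system of analytic coordinates centered at the memoryless equilibrium. The vector field vanishes on $\mathcal N=\{\zeta=0\}$, so
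$$\dot\zeta=L\zeta+O(|\zeta||\xi|),\qquad L(p,\eta)=(\kappa FU\eta,\,-GU^\top p).$$

**Genericity.** In the coordinates $(\kappa F)^{-1/2}p$ and $G^{-1/2}\eta$,
$$L=\begin{pmatrix}0&M\\-M^\top&0\end{pmatrix},\qquad M=(\kappa F)^{1/2}PUG^{1/2}.$$
For fixed $(x^*,y^*)$, the map $U\mapsto M$ is a linear isomorphism from $\mathcal U$ onto the linear maps of $T$. Almost every $M$ has the following properties:

- Its singular values $\nu_a$ are positive and distinct.
- No relation $\nu_a+\nu_{a'}=\nu_{a''}$ holds, even with repeated indices.
- No right singular vector lies in the proper subspace $\ker(CG^{1/2})$ of $T$.

These conditions are semialgebraic in $U$, so they hold generically.

**Correction of $H$.** Let $\eta_\tau$ be the second component of $e^{\tau L}\zeta$. By the first and third properties, $C\eta_\tau$ vanishes identically only for $\zeta=0$. Hence the observability Gramian $\int_0^1|C\eta_\tau|^2d\tau$ is positive definite in $\zeta$. Define
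$$W=\sum_s\delta_s\cdot z_s+\int_0^1(1-\tau)|C\eta_\tau|^2d\tau .$$
The first term is $H$ up to a constant. Integration by parts gives, for small $\xi$ and some $c>0$,
$$\dot W=\int_0^1|C\eta_\tau|^2d\tau+O(|\zeta|^2|\xi|)\ \ge\ c|\zeta|^2,\qquad W=O(|\xi|).\tag{7}$$

**Correction of $D$.** Let $\hat X(b)$ be X's strategy at the point $(0,b)$, and put $\phi(b)=\sum_sD_{\rm KL}(x^*\|\hat x_s)$. Since $\sum_s\pi_s^*(\hat x_s-x^*)=0$, all terms proportional to $\pi^*_s$ drop out of $\dot\phi$. Eq. (6) gives $\dot\phi=(C\eta)\cdot\hat X^\top U\eta$. Therefore
$$\frac d{dt}(D+\gamma\phi)=-\gamma\,(C\eta)\cdot(X-\hat X)^\top U\eta=f_3(\zeta)+O(|\zeta|^3|\xi|),$$
where $f_3$ is a cubic form.

On cubic forms, the eigenvalues of the operator $K\mapsto\nabla K\cdot L\zeta$ are sums of three eigenvalues of $L$. By the first two properties, none of these sums is zero. As in Poincaré's normal form, we can thus choose a cubic form $K$ with $\nabla K\cdot L\zeta=f_3$. Since $\phi\ge0$, the function $\tilde D=D+\gamma\phi-K$ satisfies, near $\xi=0$ and for some $c_1,c_2>0$,
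$$c_1|\xi|^2\le\tilde D\le c_2|\xi|^2,\qquad \frac{d\tilde D}{dt}=O(|\zeta|^3|\xi|).\tag{8}$$

**Convergence.** Let $\xi(0)\neq0$ be small, and put $R=2\sqrt{c_2/c_1}\,|\xi(0)|$. As long as $|\xi|\le R$, Eq. (7) gives $\int_0^t|\zeta|^2=O(R)$. Eq. (8) then gives, uniformly in $t$,
$$\tilde D(t)=\tilde D(0)+O(R^3).\tag{9}$$
Hence $|\xi(t)|^2\le R^2/4+O(R^3)<R^2$, and the orbit never reaches $|\xi|=R$. This proves stability.

It also gives $\int_0^\infty|\zeta|^2<\infty$. Since $\dot\zeta$ is bounded, $\zeta\to0$. By Eq. (6), $\dot b=O(|\zeta|^2)$, so $b$ converges. ∎

### A.5 Proofs of Cors. 1 and 2

**Cor. 1.** Take a game for which Thm. 2 holds with $\gamma=0$. Choose $\mu>0$ with $x^*+\mu\delta_s\ge0$ for all $s$. Then $D-\mu H$ is bounded below. By Thm. 1, its derivative is $-\mu|C\eta|^2+O(\gamma)$. Thus the upper time average of $|C\eta|^2$ is $O(\gamma)$, uniformly over interior orbits.

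For $\gamma=0$, the integral $\int_0^1|C\eta|^2dt$ is positive for every initial state outside $\mathcal N$. By compactness, there are $c,\gamma_0>0$ such that it is at least $c$ whenever $\gamma\le\gamma_0$ and initially $|x^{\rm st}-x^*|+|\eta|\ge\varepsilon$. For these $\gamma$, the times in question have upper density $O(\gamma/c)$. Taking $M_\varepsilon\ge1/\gamma_0$ covers the remaining $\gamma$. ∎

**Cor. 2.** For $\gamma=0$, Eq. (4) gives $u^{\rm st}=-\frac d{dt}D_{\rm KL}(y^*\|y)$, and Thm. 3 completes the proof.

In general, Eq. (4) gives $u^{\rm st}=\frac d{dt}\sum_sD_{\rm KL}(x^*\|x_s)$. If all $x_s(0)=x^*$, the integral therefore equals $\phi(b(\infty))$. We have
$$\tilde D(\infty)=(1+\gamma)\,\phi(b(\infty)),\qquad \tilde D(0)=D_{\rm KL}(y^*\|y(0))+O(|\eta(0)|^3).$$
The claim follows from Eq. (9). ∎

### A.6 Proof of Prop. 1

Since $D$ is conserved, all limit points are interior. As in A.3, they lie on hidden orbits.

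On such an orbit, $y=y^*+\sigma e$ with $e=(0,1,-1)^\top$. Put $\rho(t)=\int_0^t\sigma$. Then $x_{i|s}\propto x_{i|s}(0)\exp(\pi_s^*\rho\,(Ue)_i)$, so $X$ and $g$ are functions of $\rho$ alone.

Write $D=\Phi(\rho)+\Psi(\sigma)$, where $\Phi$ is X's part and $\Psi$ is Y's part. Since $Ue$ is not a constant vector, both functions are strictly convex with compact sublevel sets. We have $\Phi'=g_2-g_3$, and
$$\dot\rho=\sigma,\qquad (1/y_2+1/y_3)\,\dot\sigma=-\Phi'(\rho).$$
The only rest point of this planar system is the minimum of $D$. Any other solution runs around a closed level curve. It thus visits each $\rho$ in some open interval with both signs of $\sigma$.

On the other hand, $\dot y_1=0$ requires
$$(1-y_1^*)g_1-y_2^*g_2-y_3^*g_3=\sigma\,\Phi'(\rho).$$
The left side depends only on $\rho$. Hence $\Phi'$ vanishes on that interval, contradicting strict convexity. The orbit is therefore stationary with $y=y^*$, so it lies in $\mathcal N$. ∎

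## B Extension to Hedge with Sampled Actions

In round $t$, X holds a signal $s_t$, drawn from the column of $C$ for Y's previous action. The players independently draw $i_t\sim x_{s_t}$ and $j_t\sim y$. They then update
$$x_{i|s_t}\ \propto\ x_{i|s_t}\,e^{\epsilon_tu_{ij_t}},\qquad y_j\ \propto\ y_j\,e^{-\epsilon_tu_{i_tj}},$$
leaving X's other columns unchanged. Thus Y runs plain Hedge, and X runs one copy of it for each signal.

**Theorem 5 (Almost sure convergence of Hedge).** *Let the step sizes be positive and deterministic, with $\sum_t\epsilon_t=\infty$ and $\sum_t\epsilon_t^2<\infty$. Under the assumptions of Thm. 3, $(X_tCy_t,\,y_t)\to(x^*,y^*)$ almost surely, from every interior initial state.*

*Proof.* We follow the ODE method [14]. Let $q_t=(X_t,y_t)$, and let $\mathcal H_t$ be the history just before the actions of round $t$ are drawn. The logarithmic weights move by $\epsilon_t\Delta_t$, where $\Delta_t$ is bounded. Given $\mathcal H_{t-1}$, the signal $s_t$ has law $Cy_{t-1}$. Since $q_t-q_{t-1}=O(\epsilon_{t-1})$,
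$$\mathbb E[\Delta_t\mid\mathcal H_{t-1}]=v(q_{t-1})+O(\epsilon_{t-1}),\qquad v(q)=\big((\pi_sUy)_s,\,-U^\top x^{\rm st}\big).$$
The field $v$ generates Eqs. (2) and (3) with $\gamma=0$.

Let $f$ be $D$, $H$, or a coordinate of $q$. As a function of the logarithmic weights, $f$ has bounded first and second derivatives. Taylor's formula gives
$$f(q_{t+1})-f(q_t)=\epsilon_t\dot f(q_t)+r_t,$$
$$r_t=\epsilon_t\nabla f(q_{t-1})\cdot\big(\Delta_t-\mathbb E[\Delta_t\mid\mathcal H_{t-1}]\big)+O(\epsilon_t^2+\epsilon_{t-1}^2).$$
The first term of $r_t$ is $\mathcal H_{t+1}$-measurable and has mean zero given $\mathcal H_{t-1}$. Its sums over even $t$ and over odd $t$ are $L^2$-bounded martingales. Thus $\sum_tr_t$ converges almost surely for each such $f$. Fix a sample path on which all these series converge.

Taking $f=D$ shows that $D$ is bounded and $\sum_t\epsilon_t\Gamma(q_t)<\infty$. Hence $H$ is bounded, and taking $f=H$ gives $\sum_t\epsilon_t|C\eta_t|^2<\infty$.

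Suppose that $q_{t_l}\to q$. Interpolate the iterates linearly, giving step $t$ duration $\epsilon_t$. By the expansion for the coordinates and Gronwall's inequality, the interpolated path started at step $t_l$ converges to the orbit of $q$, uniformly on $[0,1]$. The two finite sums above force $\Gamma+|C\eta|^2$ to vanish on this piece of orbit. The argument of A.3 now gives $q\in\mathcal N$. ∎
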